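# CURVATURE AND EXACT HÖLDER EXPONENTS FOR CONTROL PROBLEMS WITH BOTTLENECK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs in $L^2$ with the constraints $0\le u\le b$ and $u\le c+Gu$ are known to have regular Lagrange multipliers. We ask whether, like box constrained problems, they also have a polyhedric feasible set and a solution that is Lipschitz in the data. The operator $G$ is assumed non-negative and compact from $L^2$ to $C$, and $b,c$ are bounded and uniformly positive. Under two non-degeneracy conditions, we characterize polyhedricity and Lipschitz stability at given data. If the two upper bounds cross transversally where they are strongly active, both properties fail. The feasible set then has a curvature concentrated on the switching surface, which enters the no-gap second-order conditions and the derivative of the solution. The exact Hölder exponent for $L^p$-perturbations of the bounds is then $p/(p+1)$, $2\le p<\infty$. For distributed control of the Poisson equation in $C^{1,1}$-domains of dimension at most three, an open and dense set of data splits into a flat, Lipschitz case and a curved case with $L^2$-exponent $2/3$. The curved case occurs even for constant data.

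**Key words.** Quadratic programming, mixed pointwise control-state constraint, polyhedricity, second-order conditions, Hölder stability, elliptic equation.

**AMS subject classifications.** 49K20, 49K40, 49N10, 90C31

## 1. The problem and a question.

Let $D$ be a bounded domain of $\mathbb R^N$ or a compact $C^1$-hypersurface without boundary. We study

$$(PP)\qquad \text{minimize}\quad f(u)=\tfrac12\|Su\|_H^2+\tfrac\kappa2\|u\|^2+(a,u)$$

over the set

$$F=F(b,c)=\{u\in L^2(D)\mid 0\le u\le b,\ \ u\le c+Gu\ \text{ a.e.}\}.$$

Here $S$ is a bounded linear operator from $L^2(D)$ to a Hilbert space $H$, $\kappa>0$, and $a\in L^2(D)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D)$, and $\|\cdot\|_p$ to $L^p(D)$. We put $\Lambda=\kappa I+S^\star S$ and $v_\pm=\max\{\pm v,0\}$.

**Standing assumption.** *The linear operator $G$ is non-negative and compact from $L^2(D)$ to $C(\bar D)$, with norm $\gamma$. Moreover, $b,c\in L^\infty(D)$ and $b,c\ge2\delta$ for some $\delta>0$.*

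Bounds $\tilde b,\tilde c$ are called *admissible* if their values lie in $[\delta,M]$, where $M=\delta+\max\{\|b\|_\infty,\|c\|_\infty\}$. For such bounds, (PP) has a unique solution.

**Examples.** (i) *Elliptic distributed control.* Let $D=\Omega\subset\mathbb R^N$, $N\le3$, have a $C^{1,1}$-boundary $\Gamma$. Minimize $\frac12\|y-y_\Omega\|^2+\frac\kappa2\|u\|^2$ subject to

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad 0\le u\le b,\qquad u-y\le c .$$

Then $S=G=(-\Delta)^{-1}$ and $a=-Gy_\Omega$.

(ii) *Volterra equations.* Take $D=(0,T)$ and an integral operator $G$ of Volterra type with a continuous non-negative kernel.

Problem (PP) was introduced by Tröltzsch [15], who obtained multipliers in $L^2(D)$ for non-negative smoothing operators $G$. Our standing assumption is more restrictive. For instance, it excludes his parabolic boundary control example. Regular multipliers were later found for semilinear equations [13], [4], and sufficient second-order conditions were derived from them [14].

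In this respect, (PP) resembles a box constrained problem. A box is polyhedric [9], [10], so its second-order conditions contain no curvature term [3]. For $G=0$, the solution is also Lipschitz in the data. Strictly convex quadratic programs in finite dimensions have both properties as well, cf. [12]. This suggests the following question.

*Is the set $F$, given by linear pointwise inequalities with regular multipliers, flat? Is the solution of (PP) Lipschitz in the bounds?*

The answer is decided at the points where $b=c+Gu$, that is, where the two upper bounds exchange their roles. The available theory excludes such points from the active set. Alt, Griesse, Metla and Rösch [1] prove Lipschitz stability for closely related constraints, provided that the almost active sets are disjoint. The no-gap theory for ODEs in [2] requires linear independence of the active constraints.

We prove the following, with conditions (A1)–(A4) as stated in Section 2.

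- Under the non-degeneracy conditions (A1), (A2), the set $F$ is polyhedric for a given normal vector if and only if the two upper bounds stay apart where they are strongly active (Theorem 3.1). Lipschitz stability at given data is equivalent to an explicit inequality for the multipliers (Theorem 4.1).
- Under a measure condition (A3), we determine the curvature of $F$ and obtain no-gap second-order conditions. Under (A2), (A3), we find the modulus of continuity of the solution up to constant factors and a linear term.
- Under transversality (A4), the curvature is a surface integral, and it appears in the directional derivative of the solution (Theorems 3.2 and 4.4). If it is non-zero and (A2) holds, the exact Hölder exponent in $L^2$ is $2/3$.
- Without any of these conditions, the exponent $1/2$ is valid and cannot be improved, even for smooth perturbations.
- In example (i), transversality is generic (Theorem 5.1).

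Several ingredients have precedents. That intersections of polyhedric sets need not be polyhedric is known from G. Wachsmuth [16]. We use the curvature functional of Christof and Wachsmuth [6], who found surface terms for bang-bang controls. Related terms and measure conditions occur for the $L^1$-norm [5] and for non-smooth state equations [11]. The exponent $1/2$ is classical for projections onto moving convex sets [7], and differentiating solutions by second-order difference quotients goes back to [8].

In (PP), by contrast, the equation and the constraints are linear, the objective is strongly convex, and the optimal control of example (i) is continuous for continuous bounds. To our knowledge, the curvature of $F$, the two characterizations and the exponent $p/(p+1)$ are new.

## 2. A parametrization of the feasible set.

For admissible bounds, put $\tilde\beta(u)=\min\{\tilde b,\tilde c+Gu\}$. We write $\beta(u)$ if the bounds are $b,c$. Feasibility means $0\le u\le\tilde\beta(u)$, and $\delta\le\tilde\beta(u)\le M$ holds for all $u\ge0$. The letter $C$ denotes generic constants.

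**LEMMA 2.1.** *Let $0\le u\le M$, and let $k\ge0$ be measurable with $k(\delta+Gu)\le u$. Then $I-kG$ has a non-negative inverse in $L^2(D)$, of norm at most $1+\gamma M|D|^{1/2}/\delta$.*

*Proof:* From $\delta k\le u-kGu$ we get by telescoping $\sum_{j\ge0}(kG)^jk\le M/\delta$. If $w\ge0$, then $kGw\le\gamma\|w\|k$, and hence

$$\sum_{j\ge1}(kG)^jw\le\gamma M\|w\|/\delta .$$

So the Neumann series converges strongly and has the stated properties. ∎

**LEMMA 2.2.** *For admissible bounds and measurable $s:D\to[0,1]$, the equation $u=s\,\tilde\beta(u)$ has a unique non-negative solution $U(s,\tilde b,\tilde c)$. It is increasing in $s$, and $s\mapsto U(s,\tilde b,\tilde c)$ is a bijection onto $F(\tilde b,\tilde c)$. With $L=L(\delta,M,\gamma,|D|)$,*

$$\|U(s_1,b_1,c_1)-U(s_2,b_2,c_2)\|\le L\,(\|s_1-s_2\|+\|b_1-b_2\|+\|c_1-c_2\|).\tag{2.1}$$

*Proof:* The iteration $u^0=0$, $u^{j+1}=s\tilde\beta(u^j)$ is increasing and bounded by $M$. Its limit is a solution and is increasing in $s$.

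Let $u_1,u_2$ be non-negative solutions for two sets of data, and let $\theta$ be the indicator function of $\{c_2+Gu_2<b_2\}$. Then

$$\beta_2(u_2)=\theta(c_2+Gu_2)+(1-\theta)b_2,\qquad \beta_1(u_1)\le\theta(c_1+Gu_1)+(1-\theta)b_1 .$$

With $k=s_2\theta$, it follows that

$$u_1-u_2\le M|s_1-s_2|+|b_1-b_2|+|c_1-c_2|+kG(u_1-u_2).$$

Since $k(\delta+Gu_2)\le u_2$, Lemma 2.1 bounds $(u_1-u_2)_+$. Exchanging the indices gives (2.1) and uniqueness. The inverse map is $u\mapsto u/\tilde\beta(u)$. ∎

From now on we fix $\bar u\in F$ and a *normal vector* $g\in L^2(D)$, that is, $(g,u-\bar u)\le0$ for all $u\in F$. For the solution of (PP), we take $g=-f'(\bar u)$. The next lemma is essentially the main result of [15]. In our setting it has a short proof.

**LEMMA 2.3.** *There are non-negative $\mu,\lambda,\nu\in L^2(D)$ with*

$$g=\mu-G^\star\mu+\lambda-\nu,\qquad(\mu,c+G\bar u-\bar u)=(\lambda,b-\bar u)=(\nu,\bar u)=0 .\tag{2.2}$$

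*Their norms are at most $C\|g\|$, where $C$ depends only on $\delta,M,\gamma,|D|$.*

*Proof:* Let $0\le u\le b$ and $e=(u-c-Gu)_+$. The bound $c+e$ is admissible, and $u\in F(b,c+e)$. By Lemma 2.2, $\operatorname{dist}(u,F)\le L\|e\|$. Thus $\bar u$ minimizes

$$-(g,u)+L\|g\|\,\|(u-c-Gu)_+\|$$

over the box $0\le u\le b$. The sum and chain rules for subdifferentials give $\mu\ge0$, complementary to the mixed constraint, such that $\|\mu\|\le L\|g\|$ and $g-\mu+G^\star\mu$ is normal to the box. Its positive and negative parts are $\lambda$ and $\nu$. ∎

We fix any triplet satisfying (2.2) and define

$$\psi=c+G\bar u-b,\qquad m=\mu+\lambda,\qquad P=\{m>0\},$$

$$\bar\beta=\beta(\bar u),\qquad\bar s=\bar u/\bar\beta,\qquad\mathcal I=\{0<\bar u<\bar\beta\}.$$

We call $\psi$ the *switching function*. We have $\psi\le0$ where $\mu>0$, and $\psi\ge0$ where $\lambda>0$. Further, $\bar s=1$ on $P$, and $\bar s=0$ where $\nu>0$. In particular, $m=(g+G^\star\mu)_+$.

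The following conditions are imposed only where stated.

**(A1)** $\psi\ne0$ a.e. on $P$.

**(A2)** $\operatorname{ess\,inf}_P\,G\chi_{\mathcal I}>0$.

**(A3)** There is $C_0$ with $\int_{\{|\psi|\le t\}}m\,dx\le C_0t$ for all $t>0$.

**(A4)** $m,\psi\in C(\bar D)$, the set $Z=\{\psi=0\}\cap\operatorname{supp}m$ lies in $D$, the function $\psi$ is $C^1$ near $Z$, and $\nabla\psi\ne0$ on $Z$.

Clearly (A3) implies (A1), and Theorem 3.2 will show that (A4) implies (A3). In example (i) with constant bounds, (A1) and (A2) always hold, see Section 5.

**Remark.** Under (A1), the multipliers are unique. Indeed, let $\mu',\lambda',\nu'$ be a second triplet and $v=|\mu-\mu'|$. Distinguishing the signs of $\psi$ gives $v\le|m-m'|\le G^\star v$. We have $v=kv$ for the indicator function $k$ of $\{\bar u=c+G\bar u\}$. Hence $v\le(kG)^\star v$, and $v=0$ by Lemma 2.1.

The source of the curvature is the convex functional

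$$R(z)=\int_D\big(\mu\,(\psi+z)_++\lambda\,(\psi+z)_-\big)\,dx .$$

Its integrand is non-negative, vanishes where $|z|\le|\psi|$, and is Lipschitz in $z$ with constant $m(x)$. Consequently, (A3) implies

$$|R(z)-R(z')|\le C_0\,r\,\|z-z'\|_\infty\qquad\text{if }\|z\|_\infty,\|z'\|_\infty\le r.\tag{2.3}$$

For $u\in F(\tilde b,\tilde c)$, we also put

$$V(u)=(m,\tilde\beta(u)-u)+(\nu,u)\ge0 .$$

Note that $V(U(s,\tilde b,\tilde c))=0$ whenever $s=\bar s$ on $P\cup\{\nu>0\}$.

**LEMMA 2.4.** *Let $u=\bar u+h\in F(\tilde b,\tilde c)$ and $d=(\tilde c-c)-(\tilde b-b)$. Then*

$$-(g,h)+(\mu,\tilde c-c)+(\lambda,\tilde b-b)=V(u)+R(Gh+d).\tag{2.4}$$

*Proof:* By (2.2), the left-hand side equals $(\mu,\tilde c+Gu-u)+(\lambda,\tilde b-u)+(\nu,u)$. Now insert

$$\tilde c+Gu=\tilde\beta(u)+(\psi+Gh+d)_+,\qquad\tilde b=\tilde\beta(u)+(\psi+Gh+d)_-.\qquad∎$$

Next we linearize the constraints. Fix $\dot b,\dot c\in L^\infty(D)$, and let $F_t$ and $\beta_t$ belong to the bounds $b+t\dot b$, $c+t\dot c$, for small $t>0$. Define

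$$\beta'(h)=\begin{cases}\dot b&\text{on }\{\psi>0\},\\ \dot c+Gh&\text{on }\{\psi<0\},\\ \min\{\dot b,\dot c+Gh\}&\text{on }\{\psi=0\},\end{cases}$$

and

$$T(\dot b,\dot c)=\{h\in L^2(D)\mid h\ge0\text{ on }\{\bar u=0\},\ h\le\beta'(h)\text{ on }\{\bar u=\bar\beta\}\},$$

$$K(\dot b,\dot c)=\{h\in T(\dot b,\dot c)\mid h=0\text{ on }\{\nu>0\},\ h=\beta'(h)\text{ on }P\}.$$

**LEMMA 2.5.** *(a) Let $t_n\downarrow0$, $u_n=\bar u+t_nh_n\in F_{t_n}$ and $h_n\rightharpoonup h$. Then $h\in T(\dot b,\dot c)$. If $V(u_n)=o(t_n)$, then $h\in K(\dot b,\dot c)$.*

*(b) For every $h\in T(\dot b,\dot c)$ there are $u_t=\bar u+th_t\in F_t$ with $h_t\to h$ in $L^2(D)$. If $h\in K(\dot b,\dot c)$, they can be chosen with $V(u_t)=0$.*

*Proof:* (a) Since $Gh_n\to Gh$ uniformly, dominated convergence yields

$$(\beta_{t_n}(u_n)-\bar\beta)/t_n\to\beta'(h)\quad\text{in }L^2(D).\tag{2.5}$$

So the inequalities pass to the weak limit, and $V(u_n)/t_n\to(m,\beta'(h)-h)+(\nu,h)$. Both integrands in this limit are non-negative, which proves (a).

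(b) Put $\sigma=(h-\bar s\beta'(h))/\bar\beta$. Then $\sigma\ge0$ where $\bar s=0$, and $\sigma\le0$ where $\bar s=1$. Let $s_t$ be the pointwise projection of $\bar s+t\sigma$ onto $[0,1]$. We have $\sigma_t:=(s_t-\bar s)/t\to\sigma$ in $L^2(D)$. For $u_t=U(s_t,b+t\dot b,c+t\dot c)$, the quotients $h_t$ are bounded by (2.1), and

$$h_t=\sigma_t\,\beta_t(u_t)+\bar s\,(\beta_t(u_t)-\bar\beta)/t .$$

Suppose $h_t\rightharpoonup h^*$ along a sequence $t\downarrow0$. By (2.5) and the uniform convergence $\beta_t(u_t)\to\bar\beta$, the convergence is strong, and $h^*=\sigma\bar\beta+\bar s\beta'(h^*)$. The function $h$ solves the same equation. Thus

$$|h^*-h|\le kG|h^*-h|,\qquad k=\bar s\,\chi_{\{\psi\le0\}} .$$

As $k(\delta+G\bar u)\le\bar u$, Lemma 2.1 gives $h^*=h$. Finally, if $h\in K(\dot b,\dot c)$, then $\sigma=0$ on $P\cup\{\nu>0\}$. ∎

Hence $T(0,0)$ is the tangent cone of $F$ at $\bar u$. Under (A1), formula (2.2) gives $-(g,h)=(m,\beta'(h)-h)+(\nu,h)$ for $\dot b=\dot c=0$. So $K:=K(0,0)$ is then the *critical cone*, the set of tangent directions orthogonal to $g$.

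**LEMMA 2.6.** *Assume (A2). There are $t_0,C_1>0$ and, for $0<t\le t_0$, functions $s_t^\pm:D\to[0,1]$ equal to $\bar s$ outside $\mathcal I$, such that $v_t^\pm=U(s_t^\pm,b,c)$ satisfy*

$$\|v_t^\pm-\bar u\|\le C_1t,\qquad\pm G(v_t^\pm-\bar u)\ge t\ \text{ on }P .$$

*Moreover, there are $h^\pm\in K$ with $\pm Gh^\pm\ge1$ on $P$.*

*Proof:* Let $\chi_\eta$ be the indicator function of $\{\eta\le\bar s\le1-\eta\}$. As $\eta\downarrow0$, we have $G\chi_\eta\to G\chi_{\mathcal I}$ uniformly. Fix $\eta$ with $G\chi_\eta\ge\eta$ on $P$, and put

$$s_t^\pm=\bar s\pm t\chi_\eta/(\delta\eta),\qquad t_0=\delta\eta^2 .$$

Monotonicity gives $\pm(\beta(v_t^\pm)-\bar\beta)\ge0$. Hence $\pm(v_t^\pm-\bar u)\ge|s_t^\pm-\bar s|\,\beta(v_t^\pm)\ge t\chi_\eta/\eta$. Together with (2.1), this proves the two estimates. Since $V(v_t^\pm)=0$, Lemma 2.5(a) lets us take for $h^\pm$ weak cluster points of $(v_t^\pm-\bar u)/t$. ∎

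## 3. Curvature of the feasible set.

A direction $h$ is *radial* if $\bar u+th\in F$ for some $t>0$. The set $F$ is *polyhedric at $(\bar u,g)$* if the radial critical directions are dense in the critical cone.

**THEOREM 3.1** (Polyhedricity). *If $\operatorname{ess\,inf}_P|\psi|>0$, then $F$ is polyhedric at $(\bar u,g)$. Under (A1) and (A2), the converse is true.*

*Proof:* Let $\operatorname{ess\,inf}_P|\psi|>0$. Take $h\in K$ and $h_t$ from Lemma 2.5(b). By (2.4), $-t(g,h_t)=R(tGh_t)$, and this vanishes for small $t$. So the radial directions $h_t$ are critical.

Conversely, polyhedricity provides a radial critical $h$ so close to $h^+$ that $Gh\ge1/2$ on $P$. For some $t>0$, (2.4) gives $R(tGh)=0$. Thus $\psi\le-tGh\le-t/2$ where $\mu>0$. The same argument with $h^-$ bounds $\psi$ from below by a positive constant where $\lambda>0$. ∎

Following [6], we define the *curvature* of $F$ in a critical direction $h$ by

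$$\mathcal Q(h)=\inf\Big\{\liminf_{n\to\infty}\Big(-\frac2{t_n}(g,h_n)\Big)\ \Big|\ t_n\downarrow0,\ h_n\rightharpoonup h,\ \bar u+t_nh_n\in F\Big\}.$$

For $z\in C(\bar D)$, put

$$Q(z)=\liminf_{t\downarrow0}\,2t^{-2}R(tz).$$

**THEOREM 3.2** (Curvature). *(a) Under (A3), we have $\mathcal Q(h)=Q(Gh)<\infty$ for all $h\in K$. The infimum is attained by a strongly convergent sequence.*

*(b) Condition (A4) implies (A3). Under (A4), the lower limit defining $Q$ is a limit, and*

$$Q(z)=\int_Z\frac{\mu+\lambda}{|\nabla\psi|}\,z^2\,d\mathcal H,\tag{3.1}$$

*where $\mathcal H$ is the Hausdorff measure of codimension one in $D$.*

*Proof:* (a) By (2.4),

$$-\frac2{t_n}(g,h_n)\ge2t_n^{-2}R(t_nGh_n),$$

with equality if $V(\bar u+t_nh_n)=0$. By (2.3) and the compactness of $G$, replacing $Gh_n$ by $Gh$ changes the right-hand side by $o(1)$. This gives $\mathcal Q(h)\ge Q(Gh)$. For equality, use the curve of Lemma 2.5(b) and a sequence $t_n$ that realizes $Q(Gh)$. Finiteness follows from (2.3).

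(b) For small $t$, the compact set $\{|\psi|\le t\}\cap\operatorname{supp}m$ lies in any prescribed neighborhood of $Z$. Cover $Z$ by finitely many charts with coordinates $(x',r)$, where $r=\psi$. In such a chart, $dx=j\,dx'dr$ with continuous $j$, and $j(x',0)\,dx'=|\nabla\psi|^{-1}d\mathcal H$. Using a partition of unity and the substitution $r=t\rho$, we obtain

$$|\{|\psi|\le t\}\cap P|\le Ct,\qquad\lim_{t\downarrow0}\frac1t\int_{\{|\psi|\le t\}}m\,dx=2\int_Z\frac m{|\nabla\psi|}\,d\mathcal H.\tag{3.2}$$

Thus (A3) holds, and $\mu=m\chi_{\{\psi<0\}}$, $\lambda=m\chi_{\{\psi>0\}}$. The same substitution in $t^{-2}R(tz)$ gives (3.1) by dominated convergence, because

$$\int_{-\infty}^0(\rho+\zeta)_+\,d\rho+\int_0^\infty(\rho+\zeta)_-\,d\rho=\frac{\zeta^2}2\qquad(\zeta\in\mathbb R).\qquad∎$$

We now admit non-convex objectives. Once the curvature is known, the argument is that of [6].

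**COROLLARY 3.3** (No-gap conditions). *Assume (A3). Let $\phi:F\to\mathbb R$ satisfy*

$$\phi(\bar u+h)=\phi(\bar u)-(g,h)+\tfrac12(Bh,h)+o(\|h\|^2),$$

*where $B-\kappa'I$ is compact for some $\kappa'>0$. If $\bar u$ is a local minimizer of $\phi$ in the sense of $L^2(D)$, then*

$$(Bh,h)+Q(Gh)\ge0\qquad\forall h\in K .$$

*Strict inequality on $K\setminus\{0\}$ holds if and only if $\phi(u)\ge\phi(\bar u)+\frac\alpha2\|u-\bar u\|^2$ for some $\alpha>0$ and all feasible $u$ near $\bar u$.*

*Proof:* Suppose the growth condition holds with some $\alpha\ge0$. Inserting the strongly convergent sequence of Theorem 3.2(a) gives $(Bh,h)+Q(Gh)\ge\alpha\|h\|^2$.

Now let the strict inequality hold while quadratic growth fails. Then there are $\bar u+t_nh_n\in F$ with $t_n\downarrow0$, $\|h_n\|=1$, $h_n\rightharpoonup h$, and $\phi(\bar u+t_nh_n)\le\phi(\bar u)+t_n^2/n$. It follows that $0\le-(g,h_n)\le Ct_n$, so $h\in K$. Dividing by $t_n^2/2$ and passing to the limit, we find

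$$Q(Gh)+(Bh,h)+\kappa'(1-\|h\|^2)\le0 .$$

This is impossible both for $h=0$ and for $h\ne0$. ∎

**Remark.** The term $Q$ cannot be omitted. Assume (A2), (A4) and $m\not\equiv0$ on $Z$. Then $Q(Gh^+)>0$, and $h\mapsto Q(Gh)$ is the quadratic form of a compact operator. By Corollary 3.3,

$$\phi(\bar u+h)=-(g,h)+\tfrac{\kappa'}2\|h\|^2-\tfrac12Q(Gh)$$

has a strict local minimum on $F$ at $\bar u$. For small $\kappa'$, the Hessian of the Lagrange function is nevertheless negative in the critical direction $h^+$. So the classical necessary condition fails, although the constraints are linear and the multipliers are unique.

## 4. Dependence of the solution on the data.

Let $\bar u$ solve (PP), and let $\tilde u$ be the solution for data $\tilde a,\tilde b,\tilde c$ with admissible bounds. For $2\le p\le\infty$, the modulus of continuity at the given data is

$$\varrho_p(\varepsilon)=\sup\{\|\tilde u-\bar u\|\ \mid\ \|\tilde a-a\|+\|\tilde b-b\|_p+\|\tilde c-c\|_p\le\varepsilon\}.$$

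For $p<\infty$, we compare it with

$$\omega_p(\varepsilon)=\sup\Big\{\int_Em\,dx\ \Big|\ E\subset P\text{ measurable},\ \|\psi\chi_E\|_p\le\varepsilon\Big\}.$$

Roughly speaking, $\omega_p(\varepsilon)$ is the largest amount of multiplier that a perturbation of size $\varepsilon$ can move from one upper bound to the other. The sign $\asymp$ means two-sided estimates with positive constants for small $\varepsilon$.

**THEOREM 4.1** (Stability). *Let $2\le p<\infty$.*

*(a) We always have $\varrho_p(\varepsilon)\le C\big(\varepsilon+\min\{\sqrt\varepsilon,\omega_p(\varepsilon)\}\big)$. Under (A3), also $\varrho_\infty(\varepsilon)\le C\varepsilon$.*

*(b) Under (A1) and (A2), we have $\varrho_p(\varepsilon)=O(\varepsilon)$ if and only if, for some $C$,*

$$\int_E(\mu+\lambda)\,dx\le C\,\|c+G\bar u-b\|_{L^p(E)}\qquad\text{for all measurable }E\subset D.\tag{4.1}$$

*(c) Under (A2) and (A3), we have $\varepsilon+\varrho_p(\varepsilon)\asymp\varepsilon+\omega_p(\varepsilon)$.*

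*(d) Under (A2) and (A4), if $m\not\equiv0$ on $Z$, then*

$$\varrho_p(\varepsilon)\asymp\varepsilon^{p/(p+1)} .$$

The proof starts from Lemma 2.4. It shows that $\tilde u-\bar u$ minimizes

$$J(h)=\tfrac12(\Lambda h,h)+(\tilde a-a,h)+V(\bar u+h)+R(Gh+d)\tag{4.2}$$

over $F(\tilde b,\tilde c)-\bar u$. For the lower bounds, we choose perturbations that reverse the sign of the switching function on a prescribed set.

**LEMMA 4.2.** *Assume (A1) and (A2). There are $\tau_0,C>0$ with the following property. Let $E\subset P$ satisfy $|\psi|\le\delta/2$ on $E$, and let $0<\tau\le\min\{\tau_0,\int_Em\,dx\}$. Then there is a function $d$ with $|d|\le\delta$ and*

$$|d|\le2|\psi|\chi_E+\tau\chi_{P\cap\{|\psi|<\tau\}},\tag{4.3}$$

*such that the solution $\tilde u$ for the data $(a,b,c+d)$ satisfies*

$$\tau\le C\,(\|\tilde u-\bar u\|+\|d\|).$$

*If (A3) holds and $|\psi|\ge\tau$ on $E$, the last term of (4.3) can be omitted.*

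*Proof:* Put $\tau_0=\min\{\delta/2,t_0\}$. One of the sets $E\cap\{\psi<0\}$ and $E\cap\{\psi>0\}$, say $E'$, has mass $\mathfrak m:=\int_{E'}m\,dx\ge\tau/2$. We treat the case $\psi<0$ on $E'$. In the other case, the integral in (4.4) changes its sign, and $s_t^+$ replaces $s_t^-$.

(i) *The perturbation.* Set $d=0$ outside $P$, and define $d$ on $P$ by

$$\psi+d=\begin{cases}\phantom{-}\max\{|\psi|,\tau\}\operatorname{sign}\psi&\text{on }P\setminus E',\\-\max\{|\psi|,\tau\}\operatorname{sign}\psi&\text{on }E'.\end{cases}$$

For the last assertion of the lemma, take $d=-2\psi\chi_{E'}$ instead. The stated bounds for $d$ hold in both cases.

Let $\|z\|_\infty\le\tau$. On $E'$, the integrand of $R(d+z)$ equals $m(\psi+d+z)$. Outside $E'$, it vanishes for the first choice of $d$, and it equals the integrand of $R(z)$ for the second. Hence

$$0\le R(d+z)-R(d)-\int_{E'}mz\,dx\le C_2\|z\|_\infty^2,\tag{4.4}$$

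with $C_2=0$ or, by (2.3), $C_2=C_0$.

(ii) *A competitor.* Put $C_3=4C_1^2(\|\Lambda\|/2+C_2\gamma^2)$. Fix $\alpha\in(0,1]$ with $2\gamma C_1\alpha\le1$ and $8C_3\alpha<1$. Then fix $\xi>0$ with

$$L\xi\le C_1,\qquad\gamma L\xi\le1/2,\qquad\gamma\xi\le1/4 .$$

Let $t=\alpha\tau$ and $h=\tilde u-\bar u$, and suppose that $\|h\|+\|d\|\le\xi t$. By (2.1) and Lemma 2.6, the function $e=U(s_t^-,b,c+d)-\bar u$ satisfies

$$\|e\|\le2C_1t,\qquad\|Ge\|_\infty\le\tau,\qquad Ge\le-t/2\ \text{ on }P,\qquad V(\bar u+e)=0 .$$

Moreover, $\|Gh\|_\infty\le t/4$. Now (4.2) and (4.4) yield

$$-\mathfrak m\,t/4\le J(h)-R(d)\le J(e)-R(d)\le C_3t^2-\mathfrak m\,t/2 .$$

Thus $\tau/2\le\mathfrak m\le4C_3\alpha\tau$, contrary to the choice of $\alpha$. Therefore $\|h\|+\|d\|>\xi\alpha\tau$. ∎

*Proof of Theorem 4.1:* Since the measure has no atoms, splitting $E$ into finitely many pieces shows

$$\omega_p(j\varepsilon)\le\lceil j^p\rceil\,\omega_p(\varepsilon)\qquad(j\ge1).\tag{4.5}$$

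Further, if $\|\psi\chi_E\|_p\le\varepsilon$, then

$$\int_{E\cap\{|\psi|>t\}}m\,dx\le t^{-1}\|m\|\,\|\psi\chi_E\|\le C\varepsilon/t.\tag{4.6}$$

Under (A1), this implies $\omega_p(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

(a) Put $h=\tilde u-\bar u$, $e=U(\bar s,\tilde b,\tilde c)-\bar u$ and $z=Ge+d$. Then $V(\bar u+e)=0$ and $\|e\|+\|z\|_p\le C\varepsilon$. The inequality $J(h)\le J(e)$ gives

$$\tfrac\kappa2\|h\|^2+V(\tilde u)\le C\varepsilon^2+\varepsilon\|h\|+R(z)-R(z+G(h-e)).\tag{4.7}$$

From $R\ge0$ and $R(z)\le\|m\|\|z\|$ we get $\|h\|\le C(\varepsilon+\sqrt\varepsilon)$.

Next, the integrand of $R(z)$ vanishes outside $E=P\cap\{|\psi|<|z|\}$, and $\|\psi\chi_E\|_p\le C\varepsilon$. Hence

$$R(z)-R(z+G(h-e))\le\gamma\|h-e\|\int_Em\,dx\le C(\|h\|+\varepsilon)\,\omega_p(\varepsilon),$$

which gives $\|h\|\le C(\varepsilon+\omega_p(\varepsilon))$.

For $p=\infty$, condition (A3) and (2.3) yield $R(z)\le C\varepsilon^2$. Thus

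$$\|\tilde u-\bar u\|\le C\varepsilon,\qquad V(\tilde u)\le C\varepsilon^2.\tag{4.8}$$

(b) As $\omega_p$ is bounded, (4.1) is equivalent to $\omega_p(\varepsilon)=O(\varepsilon)$. So (4.1) is sufficient by (a).

Conversely, let $\varrho_p(\varepsilon)=O(\varepsilon)$. Take $E\subset P$ with $\|\psi\chi_E\|_p\le\varepsilon$ and $\varepsilon$ small. By (4.6), we lose at most $C\varepsilon$ of its mass by assuming $|\psi|\le\delta/2$ on $E$. If $\tau=\int_Em\,dx$ is positive, Lemma 4.2 gives

$$\tau\le C\|d\|_p\le C\varepsilon+C\tau\,|P\cap\{|\psi|<\tau\}|^{1/p}.$$

Since $\tau\le\omega_p(\varepsilon)\to0$, condition (A1) allows us to absorb the last term. Hence $\omega_p(\varepsilon)=O(\varepsilon)$.

(c) Take $E$ as in (b), and put $\tau=(C_0+1)^{-1}\int_Em\,dx$. By (A3), the set $E\cap\{|\psi|\ge\tau\}$ has mass at least $\tau$. We apply the last assertion of Lemma 4.2 to this set and obtain $\|d\|_p\le2\varepsilon$. It follows that

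$$\omega_p(\varepsilon)\le C(\varepsilon+\varrho_p(2\varepsilon)).$$

Together with (4.5) and (a), this proves (c).

(d) If $\|\psi\chi_E\|_p\le\varepsilon$, then

$$\int_Em\,dx\le C_0t+\|m\|_\infty(\varepsilon/t)^p\qquad\forall t>0 .$$

The choice $t=\varepsilon^{p/(p+1)}$ gives $\omega_p(\varepsilon)\le C\varepsilon^{p/(p+1)}$. For the reverse inequality, take $E=P\cap\{|\psi|\le t\}$. By (3.2), $\|\psi\chi_E\|_p\le Ct^{1+1/p}$ and $\int_Em\,dx\ge t/C$ for small $t$. Now apply (c). ∎

If (A1) fails, even smooth perturbations can produce the worst exponent.

**PROPOSITION 4.3.** *On the unit disc, let $G=(-\Delta)^{-1}$ with Dirichlet conditions, $S=0$, and $\kappa=b=1$. There are data $a,c$ such that, for every $k\in\mathbb N$ and every $\vartheta>1/2$, no estimate*

$$\|\tilde u-\bar u\|\le C\|\tilde c-c\|_{C^k}^{\vartheta}$$

*holds for all small perturbations $\tilde c-c\in C_c^\infty(D)$.*

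*Proof:* We use polar coordinates $(r,\varphi)$ and the sets $D_0=\{r\le1/4\}$, $D_1=\{r\le1/2\}$, $\mathcal I=D\setminus D_1$. Let $\psi$ be smooth on $\bar D$, zero on $D_0$, and positive elsewhere. Put

$$\bar u=\chi_{D_1}+\tfrac12\chi_{\mathcal I},\quad c=1+\psi-G\bar u,\quad\mu=\chi_{D_0},\quad m=3\chi_{D_1},\quad a=G\mu-m-\bar u .$$

Since $0\le G1\le1/4$, we have $c\ge3/4$. Relation (2.2) holds with $\lambda=m-\mu$ and $\nu=0$. So $\bar u$ is optimal.

Let $w_n=\chi_{D_0}(4r)^n\cos n\varphi$ and $h_n=\chi_{\mathcal I}Gw_n$. Separation of variables gives

$$h_n=\alpha_n(r^{-n}-r^n)\cos n\varphi\ \text{ on }\mathcal I,\qquad Gh_n=\frac{\alpha_n\iota_n}{2n}\,r^n\cos n\varphi\ \text{ on }D_1,$$

where

$$\alpha_n=\frac{4^{-n}}{64\,n(n+1)},\qquad\iota_n=\int_{1/2}^1(r^{-n}-r^n)^2\,r\,dr .$$

Since $\iota_n^{1/n}\to4$ and $\|h_n\|^2=\pi\alpha_n^2\iota_n$, we have $\|h_n\|^{1/n}\to1/2$.

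Fix $\rho\in(1/4,1/2)$ and a smooth function $\zeta$ that is supported in $\{r\le\rho\}$ and equals one near $D_0$. Define

$$\tilde c=c-\zeta Gh_n,\qquad\tilde u=\bar u+h_n,\qquad\tilde\mu=\mu+w_n,\qquad\tilde m=m+\chi_{D_1}Gw_n .$$

Then $\tilde u+a+\tilde m-G\tilde\mu=0$. From $|Gw_n|\le1/4$ we get $0\le\tilde u\le1$ and $0\le\tilde\mu\le\tilde m$, and $\tilde u=1$ on $D_1$. The new switching function $\psi+(1-\zeta)Gh_n$ vanishes on $D_0$ and is non-negative for large $n$. Hence $\tilde u$ is optimal for the data $(a,b,\tilde c)$.

Finally, $\limsup_n\|\zeta Gh_n\|_{C^k}^{1/n}\le\rho$. The estimate would therefore imply $1/2\le\rho^\vartheta$. This is false for $\rho$ close to $1/4$. ∎

Under transversality, the solution is directionally differentiable with respect to continuous perturbations of the bounds.

**THEOREM 4.4** (Derivative). *Assume (A4). Let $\dot a\in L^2(D)$ and $\dot b,\dot c\in C(\bar D)$, and let $u_t$ be the solution for the data $(a+t\dot a,\,b+t\dot b,\,c+t\dot c)$. As $t\downarrow0$, the quotient $(u_t-\bar u)/t$ converges in $L^2(D)$ to the unique minimizer over $K(\dot b,\dot c)$ of*

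$$J_0(h)=\frac12(\Lambda h,h)+(\dot a,h)+\frac12\int_Z\frac{\mu+\lambda}{|\nabla\psi|}\,(Gh+\dot c-\dot b)^2\,d\mathcal H .$$

*Proof:* Let $J_t$ be the functional (4.2) for these data, and put $h_t=(u_t-\bar u)/t$. By (4.8), $h_t$ is bounded and $V(u_t)=O(t^2)$. Suppose $h_t\rightharpoonup h$ along a sequence $t\downarrow0$. Lemma 2.5(a) gives $h\in K(\dot b,\dot c)$. By (2.3) and Theorem 3.2(b),

$$t^{-2}R\big(t(Gh_t+\dot c-\dot b)\big)\to\tfrac12Q(Gh+\dot c-\dot b).$$

For any $h'\in K(\dot b,\dot c)$, take $h_t'$ from Lemma 2.5(b). Then

$$J_0(h)\le\liminf t^{-2}J_t(th_t)\le\limsup t^{-2}J_t(th_t)\le\lim t^{-2}J_t(th_t')=J_0(h').$$

So $h$ is a minimizer. It is the only one, because $J_0$ is strictly convex and $K(\dot b,\dot c)$ is convex by (A1). The choice $h'=h$ shows $(\Lambda h_t,h_t)\to(\Lambda h,h)$, so the convergence is strong. ∎

The surface term matters even if only $a$ is perturbed. Let $h\in K$ satisfy $Q(Gh)>0$, and take $\dot a=-\Lambda h$, $\dot b=\dot c=0$. The formula for polyhedric sets would give the derivative $h$. However, $\frac d{d\tau}J_0(\tau h)|_{\tau=1}=Q(Gh)>0$, so $h$ is not the derivative.

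## 5. Application to example (i).

Let $b,c\in C^1(\bar\Omega)$ be positive, and put $\bar y=G\bar u$. With the scaled adjoint state

$$q=\kappa^{-1}G(y_\Omega-\bar y+\mu)\in H^2(\Omega)\cap H^1_0(\Omega),$$

relation (2.2) reads $m-\nu=\kappa(q-\bar u)$. Therefore,

$$\bar u=\max\{0,\min\{q,\bar\beta\}\},\qquad m=\kappa(q-\bar\beta)_+,\qquad\nu=\kappa q_- .$$

Since $q$ is continuous and vanishes on $\Gamma$, the function $m$ is continuous with compact support in $\Omega$. Since $\bar u$ is bounded, $W^{2,r}$-regularity gives $\psi\in C^1(\bar\Omega)$.

**Condition (A2) always holds.** If $P\ne\emptyset$, then $q$ takes values above $\delta$. As $\Omega$ is connected, $\{0<q<\delta\}$ is a non-empty open subset of $\mathcal I$. By the strong maximum principle, $G\chi_{\mathcal I}$ has a positive minimum on $\operatorname{supp}m$.

**Condition (A1) holds if**

$$b-c\in H^2(\Omega)\qquad\text{and}\qquad\Delta(b-c)+b\ne0\ \text{ a.e.}\tag{5.1}$$

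Indeed, almost everywhere on $P\cap\{\psi=0\}$ we have $\bar u=b$ and $0=\Delta\psi=-b-\Delta(b-c)$. In particular, for constant bounds the equivalences of Theorems 3.1 and 4.1(b) hold for every $y_\Omega\in L^2(\Omega)$.

Now fix $\kappa$ and $b$, and let

$$X=\{(y_\Omega,c)\in L^2(\Omega)\times C^1(\bar\Omega)\mid c>0\text{ on }\bar\Omega\}.$$

**THEOREM 5.1** (Generic alternative). *There are disjoint open sets $X_0,X_1\subset X$, whose union is dense in $X$, with the following properties.*

*(a) For data in $X_0$, the set $F$ is polyhedric at $(\bar u,g)$, and $\varrho_p(\varepsilon)=O(\varepsilon)$ for $2\le p\le\infty$.*

*(b) For data in $X_1$, condition (A4) holds and $F$ is not polyhedric at $(\bar u,g)$. Its curvature is given by (3.1) and does not vanish on $K$. Moreover, $\varrho_p(\varepsilon)\asymp\varepsilon^{p/(p+1)}$ for $2\le p<\infty$.*

*Proof:* Consider the compact set $W=\{\psi=0\}\cap\{q\ge b\}\subset\Omega$. It contains $Z$, since $\bar\beta=b$ where $\psi=0$. We define:

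- $X_0$ is the set of data for which $W=\emptyset$.
- $X_1$ is the set of data for which $\nabla\psi\ne0$ on $W$ and $q>b$ at some point of $W$.

In each case, the condition is required for some triplet of multipliers. It implies (A4), so the triplet is unique and the two sets are disjoint.

In $X_0$, the function $|\psi|$ has a positive lower bound on $\operatorname{supp}m$, which gives (4.1). In $X_1$, we have $m\not\equiv0$ on $Z$. So (a) and (b) follow from Lemma 2.6 and Theorems 3.1, 3.2 and 4.1.

(i) *Openness.* Let $(y_{\Omega,n},c_n)$ converge to a point of $X_0\cup X_1$. By Theorem 4.1(a), the solutions converge in $L^2(\Omega)$. Being uniformly bounded, they converge in every $L^r(\Omega)$, $r<\infty$. Hence $\psi_n\to\psi$ in $C^1(\bar\Omega)$.

The multipliers supplied by Lemma 2.3 are bounded, and their weak cluster points satisfy (2.2). By uniqueness, $\mu_n\rightharpoonup\mu$, so $q_n\to q$ uniformly. Thus $W_n$ eventually lies in any neighborhood of $W$. Moreover, a zero of $\psi$ with non-zero gradient in the open set $\{q>b\}$ persists. So both defining conditions hold for large $n$ if they hold in the limit.

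(ii) *Density.* The bounds $c$ satisfying (5.1) are dense. To see this, approximate $b-c$ by a smooth function and add $\eta|x|^2$, where only countably many $\eta$ have to be avoided. We may therefore assume (A1).

By Sard's theorem, there are smooth $\psi_n\to\psi$ in $C^1(\bar\Omega)$ having zero as a regular value. Choose $q_n=\alpha_nq$ with $\alpha_n\to1$ such that $\max_{\{\psi_n=0\}}q_n/b\ne1$ whenever this set is non-empty. For large $n$, define

$$\beta_n=b-(\psi_n)_-,\qquad u_n=\max\{0,\min\{q_n,\beta_n\}\},\qquad m_n=\kappa(q_n-\beta_n)_+,$$

$$\mu_n=m_n\chi_{\{\psi_n<0\}},\qquad c_n=b+\psi_n-Gu_n,\qquad y_{\Omega,n}=Gu_n-\mu_n-\kappa\Delta q_n .$$

With $\lambda_n=m_n-\mu_n$ and $\nu_n=\kappa(q_n)_-$, the optimality system holds for the data $(y_{\Omega,n},c_n)$. Their switching function is $\psi_n$, and their adjoint state is $q_n$. Hence these data belong to $X_0\cup X_1$.

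Finally, $u_n\to\bar u$ uniformly, so $c_n\to c$ in $C^1(\bar\Omega)$. By (A1) and dominated convergence, $\mu_n\to\mu$ in $L^2(\Omega)$. Thus $y_{\Omega,n}\to y_\Omega$. ∎

The curved case already occurs for the simplest data.

**PROPOSITION 5.2.** *Let $\Omega$ be the unit ball, and let $b,c$ be constants with $0<c<b<c\,(1+\frac1{2N})$. Then $(y_\Omega,c)\in X_1$ for every sufficiently large constant $y_\Omega$.*

*Proof:* We have $G1=(1-|x|^2)/(2N)$. Choose $r<1$ so close to one that

$$b\,(1-r^2)/(2N)<b-c<c\,(G\chi_{\{|x|\le r\}})(0).$$

Since $\bar y\le b\,G1$ and $\mu\ge0$, we get $q\ge\kappa^{-1}(y_\Omega-b/(2N))\,G1$. For large $y_\Omega$, it follows that $q>b$ on $\{|x|\le r\}$, and there $\bar u=\bar\beta\ge c$. Hence $\psi(0)>0$, while $\psi<0$ for $|x|\ge r$.

By uniqueness, $\bar u$ and $\bar y$ are radial. As $\bar u$ is non-negative and positive near the origin, the radial derivative of $\bar y$ is negative for $x\ne0$. So $\{\psi=0\}$ is a sphere on which $\nabla\psi\ne0$ and $q>b$. ∎

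For these data, the multipliers are unique and bounded, and the two upper constraints are simultaneously active only on a sphere. Still, the feasible set is curved, and the optimal control is Hölder continuous in the bounds with exact $L^2$-exponent $2/3$.

## REFERENCES

[1] W. Alt, R. Griesse, N. Metla, and A. Rösch. Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization*, 59:833–849, 2010.

[2] J. F. Bonnans and A. Hermant. Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26:561–598, 2009.

[3] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[4] E. Casas and F. Tröltzsch. Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers. *ESAIM Control Optim. Calc. Var.*, 27, article 2, 2021.

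[5] C. Christof and C. Meyer. Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. *Set-Valued Var. Anal.*, 27:469–502, 2019.

[6] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.*, 28:2097–2130, 2018.

[7] J. W. Daniel. The continuity of metric projections as functions of the data. *J. Approx. Theory*, 12:234–239, 1974.

[8] C. N. Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces. *Trans. Amer. Math. Soc.*, 334:281–301, 1992.

[9] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, 29:615–631, 1977.

[10] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[11] V. H. Nhu. On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control. arXiv:2009.12124, 2020.

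[12] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.*, 14:206–214, 1981.

[13] A. Rösch and F. Tröltzsch. Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints. *SIAM J. Control Optim.*, 45:548–564, 2006.

[14] A. Rösch and F. Tröltzsch. Sufficient second-order optimality conditions for an elliptic optimal control problem with pointwise control-state constraints. *SIAM J. Optim.*, 17:776–794, 2006.

[15] F. Tröltzsch. Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints. *SIAM J. Optim.*, 15:616–634, 2005.

[16] G. Wachsmuth. A guided tour of polyhedric sets. *J. Convex Anal.*, 26:153–188, 2019.
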